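# A Nearly Optimal Convergence Ball for a Three-Step Newton-Type Method in Hilbert Spaces under a Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros, Mallawi and Alharbi proved a local convergence theorem for the three-step method of Sharma and Parhi, with hypotheses on the first derivative only. When both of their continuity moduli equal $L\tau$, their radius is smaller than $0.31/L$. We improve this theorem for operators defined on a Hilbert space, in particular for systems in Euclidean space. If the derivative, normalized at the solution, is $L$-Lipschitz on the closed ball of radius $1/(2L)$ about the solution, then the method converges from every point of that ball, and the errors satisfy $e_{n+1}\le 0.99(2Le_n)^3e_n$. The statement is false for the radius $0.522/L$, so the new radius cannot be enlarged by 4.4%. It is also false in general Banach spaces if the Lipschitz condition is imposed only along rays from the solution, which is all that the earlier proof uses.

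**Keywords:** three-step method; Hilbert space; radius of convergence; Lipschitz condition

**MSC:** 65J15; 65H10; 47J25

## 1. Introduction

Let $F:\Omega\subset\mathbb B_0\to\mathbb B$ be a Fréchet differentiable operator between Banach spaces, with $\Omega$ open, and let $x_*$ solve

$$F(x)=0. \tag{1}$$

If $F'(x_*)^{-1}F'$ is $L$-Lipschitz, Newton's method converges from the open ball of radius $2/(3L)$ about $x_*$, and this radius is optimal [1,2]. Wang [3] and Ferreira [4] obtained optimal radii for Newton's method under more general conditions, imposed along rays from $x_*$.

Computable radii are also available for many methods of higher order; see, for example, [5–7]. We consider the method of Sharma and Parhi [5],

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-2\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n),\\
x_{n+1}&=z_n-W\big(F'(x_n)^{-1}F'(y_n)\big)F'(x_n)^{-1}F(z_n),
\end{aligned}\tag{2}
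$$

where $W(T)=\frac72I-4T+\frac32T^2$. Its first two substeps are due to Weerakoon and Fernando [8].

The closest earlier result is Theorem 1 of Behl, Argyros, Mallawi and Alharbi [7]. It gives a radius for (2) in Banach spaces in terms of a center modulus $\Delta_0$, a two-point modulus $\Delta$ and a bound $\Delta_1$ for the normalized derivative. When $\Delta_0(\tau)=\Delta(\tau)=L\tau$, that radius is below $0.31/L$, whatever $\Delta_1$ is (Example 1).

**Motivation.** Take $F(\tau)=\tau-\tau^2/2$ on $\mathbb R$, with $x_*=0$ and $L=1$. One step of (2) from $x_0=0.5$ reduces the error to about $0.325$, whereas one step from $x_0=0.522$ increases it. This leaves a wide gap between the radius that is certified and the radius that may be possible.

**Novelty.** We close most of this gap when $\mathbb B_0$ is a Hilbert space and the derivative is Lipschitz. Theorem 1 gives the radius $1/(2L)$, more than 60% above $0.31/L$, with a quartic error bound on the whole closed ball. No bound $\Delta_1$ and no higher derivative is needed. The hypothesis in [7] concerns all pairs of points, but the proof there uses it only along rays from $x_*$. Proposition 2 shows that no Banach-space argument of that kind can give Theorem 1.

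We use the hypothesis at points off these rays. The resulting inequality (14) is a vector-valued form of the two-point inequality of Wells [9] and Le Gruyer [10] for functions with Lipschitz gradient. Applying such inequalities to worst-case analysis is an idea from performance estimation; see [11] for Newton-type methods in one variable. We also use von Neumann's inequality [12]: if $U$ is an operator on a complex Hilbert space with $\|U\|\le1$ and $p$ is a polynomial, then $\|p(U)\|\le\max_{|\zeta|=1}|p(\zeta)|$.

Section 2 contains the local analysis, and Section 3 examines its sharpness. Numerical comparisons are in Section 4, and conclusions in Section 5.

## 2. Local Analysis

We begin with three scalar functions. For $\nu\in[0,1]$, set

$$
t(\nu)=\frac{1+\nu}{10+2\nu},\qquad d(\nu)=1+\frac{\nu^2}{8},
$$

$$
g(\nu)=\frac1{d(\nu)}\Big[\frac{187}{480}-\frac{\nu^2}{16}+\frac7{12}t(\nu)+\frac{23}8t(\nu)^2\Big].
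$$

**Lemma 1.** *For each $\nu\in[0,1]$, we have $g(\nu)\le0.495$.*

**Proof.** Put $h=\nu-\frac13$. The function $t$ is concave, so its tangent at $\frac13$ gives $t(\nu)\le\frac18+\frac9{128}h$. Therefore

$$
\begin{aligned}
d(\nu)\big(0.495-g(\nu)\big)&\ge\frac{253}{2400}+\frac{199}{1600}\Big(\frac13+h\Big)^2-\Big(\frac{181}{1536}+\frac{375}{4096}h+\frac{1863}{131072}h^2\Big)\\
&\ge0.0013-0.009|h|+0.11h^2.
\end{aligned}
$$

The last quadratic in $|h|$ has negative discriminant, so it is positive. □

Write $\bar U(x_*,\rho)$ for the closed ball with center $x_*$ and radius $\rho$. Our conditions, with constants $L,\rho>0$, are as follows.

- $(C_1)$ $\mathbb B_0$ is a Hilbert space, $\mathbb B$ is a Banach space, $F$ is Fréchet differentiable on $\Omega$, $F(x_*)=0$, and $F'(x_*)$ has a bounded inverse.
- $(C_2)$ $\bar U(x_*,\rho)\subset\Omega$.
- $(C_3)$ $\|F'(x_*)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|$ for all $u,v\in\bar U(x_*,\rho)$.
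- $(C_4)$ $2L\rho\le1$.

After rescaling, one step of (2) will produce data of the following kind. Let $X$ be a Hilbert space, let $x,m\in X$ with $\|x\|=\frac12$, and let $E,Y$ be bounded linear operators on $X$. We call $(x,m,E,Y)$ *admissible* if

$$\|m+Ep\|\le\tfrac1{16}+\|p\|^2\quad\text{whenever }\|p\|\le\tfrac14, \tag{3}$$

$$\|Y\|\le\frac1{8(1-\|E\|)}. \tag{4}$$

The next proof shows that (3) alone implies $\|E\|\le\frac12$, so (4) is meaningful. We write

$$\nu=16\|m\|,\qquad t=t(\nu),\qquad d=d(\nu),\qquad R=(I-E)^{-1}.$$

**Lemma 2.** *Admissible data have the following properties.*

*(a) $\nu\le1$, $\ \|E\|^2\le\frac14-\frac{\nu^2}{16}$, $\ \|R\|\le\frac2d$ and $\|Y\|\le\frac1{4d}$.*

*(b) $\|cm+Ep\|\le\frac12\max\{\|p\|,c/4\}$ for all $c>0$ and $p\in X$.*

*(c) If $\tau\in\{t,0.15\}$ and $\|w\|\le\tau$, then $\|m+\frac12Ew\|+\frac12\|Y(x-w)\|\le\tau$.*

*(d) The operator $U=\frac32R-2I$ satisfies $\|U\|\le1$.*

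*(e) If $X$ is real, the data remain admissible in the Hilbert complexification of $X$.*

**Proof.** (a) Taking $p=0$ in (3) gives $\nu\le1$. For $\|p\|=\frac14$, apply (3) to $\pm p$. The parallelogram law gives $\|m\|^2+\|Ep\|^2\le\frac1{64}$, which is the bound on $\|E\|^2$. Hence $\|E\|\le\frac12-\frac{\nu^2}{16}$, that is, $1-\|E\|\ge d/2$. The other two bounds follow.

(b) Let $s=\max\{\|p\|,c/4\}$. Then

$$cm+Ep=c\Big(m+E\frac p{4s}\Big)+\Big(1-\frac c{4s}\Big)Ep.$$

By (3) and (a), the norm is at most $\frac c8+\frac12(s-\frac c4)=\frac s2$.

(c) We have $\frac12\|Y(x-w)\|\le\frac1{16}+\frac\tau8$. For $\tau=0.15$, (3) bounds the sum by

$$\tfrac18+\tfrac{\tau^2}4+\tfrac\tau8=0.149375.$$

For $\tau=t$, write $m+\frac12Ew=(1-2t)m+2t\big(m+E\frac w{4t}\big)$. The sum is then at most

$$(1-2t)\frac\nu{16}+\frac t4+\frac1{16}+\frac t8=t.$$

(d) We have $U=(2E-\frac12I)R$, and for every $w\in X$,

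$$\|(I-E)w\|^2-\|(2E-\tfrac12I)w\|^2=\tfrac34\|w\|^2-3\|Ew\|^2\ge0.$$

(e) Complexification preserves operator norms, so only (3) needs checking. Let $p=p_1+ip_2$ with $p_2\ne0$ and $\|p\|\le\frac14$. The quadratic equation $\|p_1+\gamma p_2\|^2=\|p\|^2$ has real roots $\gamma_-<0<\gamma_+$ with product $-1$.

Choose positive weights $\theta_\pm$ with sum $1$ such that $\sum\theta_\pm\gamma_\pm=0$. Then $\sum\theta_\pm\gamma_\pm^2=-\gamma_+\gamma_-=1$. Hence

$$
\begin{aligned}
\|m+Ep\|^2&=\|m+Ep_1\|^2+\|Ep_2\|^2\\
&=\sum_\pm\theta_\pm\|m+E(p_1+\gamma_\pm p_2)\|^2\le\big(\tfrac1{16}+\|p\|^2\big)^2.\qquad\square
\end{aligned}
$$

The next lemma is the main estimate. It treats the second and third substeps together.

**Lemma 3.** *Let $(x,m,E,Y)$ be admissible in a complex Hilbert space, and let $P$ be a linear operator with $\|P\|\le t/2$. Put $T=R(I+Y)$ and $H=W(T)R$. Then the equation*

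$$z=m+\tfrac12Ez+\tfrac12Y(x-z) \tag{5}$$

*has a unique solution, and $\|z-H(z-Pz)\|\le0.495$.*

**Proof.** *Step 1: bounds for $z$ and $Rz$.* The right side of (5) is a contraction in $z$, with constant at most $\frac38$. By Lemma 2(c), its fixed point satisfies

$$\|z\|\le\min\{t,\,0.15\}. \tag{6}$$

Thus $k=\frac12Y(x-z)$ has norm at most $0.08125$. Put $\xi=Rz$ and $\sigma=\frac12(z+\xi)$. From $\xi=z+E\xi$ and (5), we obtain

$$\sigma=m+E\sigma+k,\qquad \xi=m+E(\sigma+\tfrac12\xi)+k.$$

By (3), the contraction $w\mapsto m+Ew+k$ preserves the closed ball of radius $0.175$, because $0.0625+0.175^2+0.08125<0.175$. So $\sigma$ lies in that ball. Lemma 2(b) then gives

$$\|\xi\|\le\tfrac12\max\{0.175+\tfrac12\|\xi\|,\,0.25\}+0.08125.$$

Consequently,

$$\|\sigma\|\le0.175,\qquad\|\xi\|\le0.225. \tag{7}$$

*Step 2: a bound for $v_0=(\frac32T-I)\xi$.* Applying $I-E$ to $v_0$ gives

$$v_0=Ev_0+\tfrac32\xi+\tfrac32Y\xi-z=\tfrac12z+E(v_0+\tfrac32\xi)+\tfrac32Y\xi. \tag{8}$$

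Set $(c_0,c_1,c_2)=(\frac12,\frac94,\frac{37}8)$ and

$$v_1=v_0+\tfrac32\xi+\tfrac14z,\qquad v_2=v_0+3\xi+\tfrac98z,\qquad v_3=v_0+\tfrac92\xi+\tfrac{37}{16}z.$$

For $j=0,1,2$, identity (8) and $\xi=z+E\xi$ yield

$$v_j=c_jz+E\big(v_0+\tfrac32(j+1)\xi\big)+\tfrac32Y\xi.$$

Substituting (5) in the first term, we get

$$v_j=c_jm+Ev_{j+1}+\tfrac12c_jYx+Yu_j,\qquad u_j=\tfrac32\xi-\tfrac12c_jz.$$

By Lemma 2(a) and (b),

$$\|v_j\|\le\tfrac12\max\{\|v_{j+1}\|,c_j/4\}+\tfrac1{16}c_j+\tfrac14\|u_j\|. \tag{9}$$

From (6), (7) and Lemma 2(d), we have

$$
\begin{aligned}
\|u_0\|&=\|\tfrac54\xi+\tfrac14E\xi\|\le0.31,\\
\|u_1\|&=\|\tfrac38\xi+\tfrac98E\xi\|\le0.211,\\
\|u_2\|&=\|Uz-\tfrac5{16}z\|\le0.197,\\
\|v_3-v_2\|&=\|\tfrac{19}8\sigma+\tfrac5{16}\xi\|\le0.486.
\end{aligned}
$$

For $j=2$, inequality (9) gives

$$\|v_2\|\le\tfrac12\max\{\|v_2\|+0.486,\tfrac{37}{32}\}+0.339,$$

so $\|v_2\|\le1.17$. For $j=1$, it gives $\|v_1\|\le0.585+0.140625+0.05275<0.78$. For $j=0$, it gives

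$$\|v_0\|\le0.39+0.03125+0.0775<\tfrac12. \tag{10}$$

*Step 3: a bound for $(H-I)z$.* Since $W(T)=(T-2I)(\frac32T-I)+\frac32I$, the first equality in (8) implies

$$(H-I)z=(T-I-E)v_0-\tfrac32Y\xi.$$

Now $T-I-E=E^2R+RY$ and $R=\frac43I+\frac23U$. Hence

$$(H-I)z=\big(E^2R+\tfrac23UY\big)v_0+Y\big(\tfrac43v_0-\tfrac32\xi\big). \tag{11}$$

Moreover,

$$\tfrac43v_0-\tfrac32\xi=\big(2R^2-\tfrac{17}6R\big)z+2RY\xi=\tfrac19(8U^2+15U-2I)z+2RY\xi.$$

If $|\zeta|=1$ and $s=\operatorname{Re}\zeta$, then

$$|8\zeta^2+15\zeta-2|^2=325+180s-64s^2\le441.$$

By von Neumann's inequality, (6), (7) and $\|2RY\|\le1$, it follows that

$$\|\tfrac43v_0-\tfrac32\xi\|\le\tfrac73t+\tfrac9{40}.$$

Lemma 2 also gives $\|E^2R+\frac23UY\|\le(\frac23-\frac{\nu^2}8)/d$. Inserting these bounds and (10) in (11), we obtain

$$\|(H-I)z\|\le\frac1d\Big[\frac13-\frac{\nu^2}{16}+\frac7{12}t+\frac9{160}\Big]. \tag{12}$$

*Step 4: the remaining term.* We have $W(T)=\frac32(T-\frac43I)^2+\frac56I$ and $\|T-\frac43I\|=\|\frac23U+RY\|\le\frac76$. Thus $\|W(T)\|\le\frac{23}8$, and

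$$\|HPz\|\le\frac{23}8\cdot\frac2d\cdot\frac t2\cdot t=\frac{23t^2}{8d}. \tag{13}$$

The right sides of (12) and (13) add up to $g(\nu)$. Lemma 1 completes the proof. □

We can now prove the main result.

**Theorem 1.** *Suppose that $(C_1)$–$(C_4)$ hold, and let $x_0\in\bar U(x_*,\rho)$. Then method (2) is well defined, all the points $x_n,y_n,z_n$ lie in $\bar U(x_*,\rho)$, and $x_n\to x_*$. With $e_n=\|x_n-x_*\|$,*

$$\|y_n-x_*\|\le\frac{Le_n^2}{2(1-Le_n)},\qquad\|z_n-x_*\|\le\frac35Le_n^2,\qquad e_{n+1}\le0.99\,(2Le_n)^3e_n.$$

*In particular,*

$$e_n\le q^{4^n-1}e_0,\qquad q=(0.99)^{1/3}\,2Le_0<1.$$

*Equation (1) has no other solution in $\bar U(x_*,\rho)$.*

**Proof.** We may regard the spaces as real. It suffices to prove the three one-step estimates for $0<e_n\le\rho$. Each of their right sides is smaller than $e_n$, so the assertions about the sequence then follow by induction.

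*Rescaling.* Put $r=e_n$, $\varepsilon=2Lr\in(0,1]$ and $x=(x_n-x_*)/(2r)$. For $\|w\|\le\frac12$, define

$$Q(w)=w-\frac1{2r}F'(x_*)^{-1}F(x_*+2rw).$$

Then $Q(0)=0$, $Q'(0)=0$, and $Q'$ is $\varepsilon$-Lipschitz. In the variable $w$, the step from $x_n$ becomes a step of (2) for the map $w\mapsto w-Q(w)$, starting from $x$. Denote its three points by $y$, $z$ and $x_+$. Define $E$ and $m$ by

$$\varepsilon E=Q'(x),\qquad\varepsilon m=Q(x)-\tfrac12Q'(x)x.$$

If $\|p\|\le\frac14$, the point $w=\frac12x+p$ has norm at most $\frac12$, and

$$\varepsilon(m+Ep)=Q(w)-\big[Q(w)-Q(x)-Q'(x)(w-x)\big].$$

The two terms on the right are first-order Taylor remainders, at $0$ and at $x$. The Lipschitz condition and the parallelogram law give

$$\|m+Ep\|\le\tfrac12\big(\|p+\tfrac12x\|^2+\|p-\tfrac12x\|^2\big)=\tfrac1{16}+\|p\|^2. \tag{14}$$

Thus (3) holds, and $\|E\|\le\frac12$.

*First substep.* The operator $I-\varepsilon E$ is invertible, and $y=\varepsilon(I-\varepsilon E)^{-1}(m-\frac12Ex)$. By (14) with $p=-\frac12x$,

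$$\|y\|\le\frac{\varepsilon}{8(1-\varepsilon\|E\|)}\le\frac{\varepsilon}{8(1-\varepsilon/2)}\le\frac14.$$

Multiplying the middle bound by $2r$ gives the first estimate.

Define $Y$ by $\varepsilon^2Y=-Q'(y)$. Since $\|Q'(y)\|\le\varepsilon\|y\|$, condition (4) holds. So $(x,m,E,Y)$ is admissible.

*Second substep.* The operator $I-\frac\varepsilon2E+\frac{\varepsilon^2}2Y$ is invertible, and the second line of (2) is equivalent to

$$z=\varepsilon\big(m+\tfrac12Ez\big)+\tfrac12\varepsilon^2Y(x-z).$$

The right side is a contraction in $z$. By Lemma 2(c), it maps the closed ball of radius $\tau$ into that of radius $\varepsilon\tau$, for $\tau\in\{t,0.15\}$. Hence

$$\|z\|\le\varepsilon\min\{t,\,0.15\},$$

which gives the second estimate.

Define $P$ by $\varepsilon^2P=\int_0^1Q'(\theta z)\,d\theta$. Then $Q(z)=\varepsilon^2Pz$ and $\|P\|\le\|z\|/(2\varepsilon)\le t/2$.

*Third substep.* Pass to the complexification, keep $x,m,E,Y,P$ fixed, and define

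$$
\begin{aligned}
z(\lambda)&=\big(I-\tfrac\lambda2E+\tfrac{\lambda^2}2Y\big)^{-1}\big(\lambda m+\tfrac{\lambda^2}2Yx\big),\\
H(\lambda)&=W\big((I-\lambda E)^{-1}(I+\lambda^2Y)\big)(I-\lambda E)^{-1},\\
\Phi(\lambda)&=z(\lambda)-H(\lambda)\big(z(\lambda)-\lambda^2Pz(\lambda)\big).
\end{aligned}
$$

Since $\|E\|\le\frac12$ and $\|Y\|\le\frac14$, these functions are holomorphic near the closed unit disc. By construction, $\Phi(\varepsilon)=x_+$.

For $|\lambda|=1$, Lemma 2(e) shows that $(x,\lambda m,\lambda E,\lambda^2Y)$ is admissible, with the same $\nu$. Lemma 3, applied with the operator $\lambda^2P$, gives $\|\Phi(\lambda)\|\le0.495$.

Since $W(1)=1$ and $W'(1)=-1$, we have near $\lambda=0$

$$H(\lambda)=\big(I-\lambda E+O(\lambda^2)\big)\big(I+\lambda E+O(\lambda^2)\big)=I+O(\lambda^2).$$

Also $z(\lambda)=O(\lambda)$, so $\Phi(\lambda)=O(\lambda^3)$. The maximum principle, applied to $\Phi(\lambda)/\lambda^3$, yields $\|x_+\|\le0.495\,\varepsilon^3$. Therefore

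$$e_{n+1}=2r\|x_+\|\le0.99\,(2Lr)^3r.$$

*Uniqueness.* If $v\in\bar U(x_*,\rho)$ and $F(v)=0$, Taylor's estimate at $x_*$ gives $\|v-x_*\|\le\frac L2\|v-x_*\|^2\le\frac14\|v-x_*\|$. Hence $v=x_*$. □

**Remark 1.** Suppose that $\mathbb B_0$ is a Hilbert space and that conditions $(H_1)$–$(H_3)$ of [7] hold with $\Delta(\tau)=L\tau$ and $\Delta_0(\tau)=L_0\tau$, where $0<L_0\le L$. Then $(C_3)$ holds for every $\rho\le1/(2L)$ that satisfies $(C_2)$. Thus Theorem 1 requires no additional regularity of $F$. It makes no use of $L_0$, so the radius in [7] can still be the larger one when $L_0$ is much smaller than $L$.

## 3. Sharpness Analysis

We first show that little room remains under $(C_1)$–$(C_3)$.

**Proposition 1.**

*(i) In every nonzero real Hilbert space and for every $L>0$, there is an operator satisfying $(C_1)$–$(C_3)$ with $\rho=0.522/L$, and a point $x_0\in\bar U(x_*,\rho)$, such that $x_1\notin\Omega$.*

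*(ii) There are no constants $C>0$ and $\kappa>3$ such that $e_1\le C(Le_0)^\kappa e_0$ for all operators and starting points covered by Theorem 1.*

**Proof.** (i) By scaling, take $L=1$. Let $u$ be a unit vector, let $F(w)=w-\frac12\langle w,u\rangle^2u$, and let $\Omega$ be the open ball of radius $0.5222$ about $x_*=0$. For $x_0=ru$ and $\alpha=1-r$, direct calculation gives

$$y_0=-\frac{r^2}{2\alpha}u,\qquad z_0=\zeta u,\qquad\zeta=\frac{r^3}{1+3\alpha^2},$$

$$x_1=\Big[\zeta-\frac1\alpha W\Big(\frac{1+\alpha^2}{2\alpha^2}\Big)\Big(\zeta-\frac{\zeta^2}2\Big)\Big]u.$$

At $r=0.522$, we have $\zeta=0.0843908\ldots$, and the factor $\alpha^{-1}W(\cdot)$ equals $7.504991\ldots$. Hence $x_1=-(0.52223\ldots)u\notin\Omega$.

(ii) On $\mathbb R$, take $F(w)=w-\int_0^w\min\{s,r-s\}\,ds$ and $x_0=r$, with $r>0$ small. Here $x_*=0$, $L=1$ and $F'(x_0)=1$. We find $y_0=r^2/4$, $F'(y_0)=1-r^2/4$ and $z_0=r^2/4+O(r^3)$. Therefore

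$$x_1=z_0-\big(1+\tfrac14r^2+O(r^4)\big)\big(z_0-\tfrac12z_0^2\big)=-\tfrac1{32}r^4+O(r^5).$$

Letting $r\to0$ proves the claim. □

When $\Delta_0(\tau)=\Delta(\tau)=L\tau$, the proof in [7] uses the Lipschitz condition only in the radial form

$$\big\|F'(x_*)^{-1}\big(F'(w)-F'(x_*+\theta(w-x_*))\big)\big\|\le L(1-\theta)\|w-x_*\|,\qquad0\le\theta\le1. \tag{15}$$

The next result shows that (15) cannot give Theorem 1 in general Banach spaces.

**Proposition 2.** *On $\mathbb R^3$ with the $\ell^1$ norm, there is a $C^1$ map $F$ with $F(0)=0$ and $F'(0)=I$ that satisfies (15) everywhere, with $x_*=0$, and there is a point $x_0$ such that $2L\|x_0\|<1$ and $\|x_1\|>\|x_0\|$.*

**Proof.** For $0<\delta\le1$, put

$$\psi(s)=\tfrac12\max\{s-\tfrac14,0\}^2,\qquad N(w)=\sqrt{(w_1+\delta w_3)^2+\delta^4w_3^2}.$$

Let $F(w)=w-Q(w)$, where

$$Q(w)=\big(0,\ \tfrac12w_1^2-\psi(w_1),\ \psi(w_1)\big)+\big(0,\ w_1w_2+\tfrac12w_2^2,\ \tfrac12w_3^2+w_3N(w)\big).$$

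The first summand depends only on $w_1$, and its derivative is $1$-Lipschitz in $w_1$. The second is $C^1$ and positively homogeneous of degree two. The columns of its Jacobian have norms at most

$$|w_2|+|w_3|,\qquad|w_1|+|w_2|,\qquad|w_1|+(1+4\delta)|w_3|.$$

The operator norm on $\ell^1$ is the largest column norm. Hence (15) holds with $L=1+4\delta$.

Take $x_0=(r,0,0)$. Then $y_0$ and $z_0$ have first coordinate zero. As $(r,\delta)\to(\frac12,0)$, we have $y_0\to(0,-\frac1{16},-\frac3{16})$ and

$$
Q'(x_0)\to\frac14\begin{pmatrix}0&0&0\\1&2&0\\1&0&2\end{pmatrix},\qquad
Q'(y_0)\to\frac1{16}\begin{pmatrix}0&0&0\\-1&-1&0\\3&0&-3\end{pmatrix}.
$$

It follows that $z_0\to(0,\frac3{50},-\frac5{54})$. On the invariant plane $w_1=0$, the operator multiplying $F(z_0)$ in (2) tends to $\operatorname{diag}(\frac{227}{64},\frac{315}{64})$. Therefore

$$x_1\to(0,\,-0.1464\ldots,\,0.3842\ldots),$$

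and this limit has norm greater than $0.53$. Choose $r<\frac12$ close to $\frac12$, and $\delta$ so small that $(1+4\delta)r<\frac12$ and $\|x_1\|>\frac12$. □

## 4. Numerical Examples

**Example 1.** Let $\mathbb B_0$ be a Hilbert space and $\Delta_0(\tau)=\Delta(\tau)=L\tau$. Scale so that $L=1$. Theorem 1 of [7] states $e_{n+1}\le g_3(e_n)e_n$, on a ball where $g_3<1$.

Every permitted $\Delta_1$ is at least $1$, so the choice most favorable to that theorem is $\Delta_1\equiv1$. Its functions then become

$$g_1(\tau)=\frac{\tau}{2(1-\tau)},\qquad g_2=g_1+\frac k{2-\tau-\tau g_1},\qquad k=\frac{\tau+\tau g_1}{1-\tau},$$

$$g_3=\Big[g_1(\tau g_2)+\frac{\tau+\tau g_2}{(1-\tau)(1-\tau g_2)}+\frac{3k^2+k}{2(1-\tau)}\Big]g_2.$$

Since $g_3(0.31)>1.13$, the radius in [7] is smaller than $0.31$.

The new error bound is also smaller wherever the earlier one applies. Indeed, $g_2\ge\tau/(1-\tau)$, the bracket is at least $3\tau/(2(1-\tau))$, and $\tau(1-\tau)^2\le\frac4{27}$. Hence, for $\tau>0$,

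$$g_3(\tau)\ge\frac{3\tau^2}{2(1-\tau)^2}\ge\frac{81}8\tau^3>0.99(2\tau)^3.$$

**Table 1.** Bounds for $e_1/e_0$, and its actual value for $F(\tau)=\tau-\tau^2/2$ with $x_0>0$ (rounded).

| $Le_0$ | 0.2 | 0.3 | 0.4 | 0.5 | 0.522 |
|---|---|---|---|---|---|
| Bound in [7], $\Delta_1\equiv1$ | 0.197 | 0.974 | none | none | none |
| Theorem 1 | 0.063 | 0.214 | 0.507 | 0.990 | none |
| $F(\tau)=\tau-\tau^2/2$ | 0.0006 | 0.009 | 0.087 | 0.649 | 1.0005 |

**Example 2.** On Euclidean $\mathbb R^3$, consider Example 2 of [7],

$$F(w)=\Big(w_1,\ e^{w_2}-1,\ \frac{e-1}2w_3^2+w_3\Big),\qquad x_*=0.$$

The Jacobian is diagonal, and $(C_3)$ holds with $L=\max\{e^\rho,e-1\}$. For $\rho=1/(2(e-1))$, this maximum is $e-1$. On the third axis, $F$ is a rescaled copy of the function in Proposition 1(i). So one step increases the error from a point at distance $0.522/(e-1)$ from $x_*$.

**Table 2.** Radii for Example 2.

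| Result | Radius |
|---|---|
| Reported in [7] | 0.13665 |
| Theorem 1 with the constant $L=e^{1/(e-1)}$ used in [7] | 0.2793… |
| Theorem 1 with $L=e-1$ | 0.2909… |
| A distance at which the error increases | 0.3037… |

## 5. Conclusions

For operators on a Hilbert space with $L$-Lipschitz normalized derivative, method (2) converges from the closed ball of radius $1/(2L)$, provided this ball lies in the domain. The error bound is quartic, and its exponent cannot be raised for this class.

Let $c_*$ be the supremum of the constants $c$ such that $(C_1)$–$(C_3)$ and $L\rho\le c$ guarantee that (2) is well defined and converges to $x_*$ from every point of $\bar U(x_*,\rho)$. Theorem 1 and Proposition 1 give

$$0.5\le c_*\le0.522.$$

We have not determined $c_*$ exactly, and we do not know whether the radius $1/(2L)$ is valid in every Banach space under the two-point condition $(C_3)$. Non-Lipschitz moduli, the second method of [7] and semi-local convergence are not treated here.
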